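# One persistence diagram is tame, two are universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Immonen, Souza and Garg determined which pairs of colored graphs persistent homology (PH) can tell apart. We ask whether their characterization extends to the values that PH takes: which diagrams can one graph produce together, and which linear inequalities do they obey? We find the exact number of diagrams at which this becomes impossible. For one vertex-color or RePHINE diagram, the valid inequalities form a computable polyhedral cone. For two fixed filtrations on a fixed color set, the cone can have every compact, effectively closed convex set of a given dimension as a slice. Consequently, it is undecidable whether two linear classifiers on these two diagrams agree on all graphs, and the best constant in an inequality between the diagrams can be uncomputable. With more filtrations, the same holds for 0-dimensional PH with 34 vertex colors or 238 edge colors.

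## 1 Introduction

Persistent homology records how components and cycles evolve as a graph is assembled in a chosen order. In graph learning, the order often comes from a learned function of vertex or edge features, called colors [2, 3]. A typical layer computes several filtrations, maps the points of their diagrams to vectors, and pools the vectors for a classifier.

Immonen, Souza and Garg [1] settled when such diagrams separate two graphs. For graphs with the same color counts, some vertex-color filtration gives different 0-dimensional diagrams exactly when there is a color-separating set. Color-disconnecting sets play the same role for edge-color filtrations. They also introduced RePHINE, a descriptor stronger than both. Related work compares PH with the Weisfeiler–Leman hierarchy [4], adds spectral information [5], and characterizes Euler characteristic descriptors [6].

These results describe when two graphs have the same diagrams. A full theory would also say which diagrams occur together. This is what one needs in order to reason about a trained classifier, for instance to decide whether it ever predicts a given class. Disjoint unions add diagrams, so up to scaling and limits the attainable diagrams form a convex cone. Describing it means describing the linear inequalities that hold on all graphs. We show that the theory of [1] can be completed in this way for one diagram, and cannot be for two.

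The closest work within graph persistence is by Ji, Roy and Garg [7], who generate graphs realizing one prescribed diagram. Outside persistence, undecidability is known for inequalities between homomorphism densities [8], for local statistics of sparse graphs [9], and recently for information and linear rank inequalities [10, 11]. Effectively closed convex sets have been realized as projections of faces of sections of entropy and rank cones [12], and our notion of universality is of the same kind. Those theorems concern arbitrary subspaces or random variables. Here every counterexample must be a graph, and our main theorem may inspect it along only two chains of subgraphs.

| Descriptor | Valid inequalities | Result |
|---|---|---|
| One vertex-color or RePHINE diagram | Computable polyhedral cone | Theorem 1 |
| Two vertex-color or RePHINE diagrams | Universal | Theorem 2 |
| 0-dim vertex-color PH, 34 colors | Universal | Theorem 3 |
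| 0-dim edge-color PH, 238 colors | Universal | Theorem 4 |

*Figure 1: Overview of the results.*

**Our contributions** are the following.

- **(Threshold)** We prove that two is exactly the number of vertex-color or RePHINE diagrams at which an effective description fails.
- **(Few colors)** We obtain the same obstruction from connected components alone, with an explicit number of colors.
- **(Consequences)** We rule out equivalence tests for linear PH classifiers and computable bounds on the size of counterexamples.

## 2 Preliminaries

Graphs are finite and simple, with colors from a finite set $X$. We follow the conventions of [1].

**Color-based filtrations.** An injective $f:X\to\mathbb R$ filters a vertex-colored graph by the induced subgraphs $G[S]$, where $S$ runs over the initial segments of $X$. The 0-dimensional diagram has one birth–death pair per vertex, including the *trivial holes*, which die at birth. The 1-dimensional diagram has one point for each edge that closes a cycle. Unless we say 0-dimensional, a *diagram* includes both.

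For $A\subseteq S\subseteq X$, let
$$b_G(A,S)=\#\{\text{components of }G[S]\text{ containing a color from }A\}.$$
If $A$ and $S$ are initial segments, this counts the pairs born in $A$ that outlive $S$.

An edge-color filtration starts with all vertices and inserts one edge color at a time. Its 0-dimensional diagram records, for each initial segment $S$, the number $\beta_G(S)$ of components of the spanning subgraph with edge colors in $S$.

**RePHINE.** Here $f_v$ is defined on colors and $f_e$ on unordered pairs of colors. Edges are inserted in order of $f_e$. A vertex has a value $\alpha$, given by $f_v$, and a value $\gamma$, the least value of an incident edge. When an edge of value $t$ merges two components, their representatives' pairs $(\alpha,\gamma)$ decide which representative dies, and it yields $(0,t,\alpha,\gamma)$. Survivors yield $(0,\infty,\alpha,\gamma)$. An edge that closes a cycle yields the *missing hole* $(1,t,0,0)$.

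Take $f_v=f$ and $f_e(\{x,y\})=\max(f(x),f(y))$. Forgetting coordinates then turns the RePHINE diagram into the vertex-color diagram of $f$ [1, proof of Theorem 5]. If $f_e$ must be injective, perturb it slightly and round afterwards.

**Definition 1 (Readouts and laws).** Fix a list of descriptors, with diagrams $\mathcal D_1(G),\dots,\mathcal D_k(G)$. A *readout* is a function
$$\Lambda(G)=\sum_{i=1}^k\ \sum_{\pi\in\mathcal D_i(G)}\psi_i(\pi),$$
where the $\psi_i$ are real weights on the finitely many possible points. It is a *law* if $\Lambda(G)\ge0$ for every $G$.

A readout is a DeepSets layer, as used in [1], with a linear outer map. The weight vectors of laws form a closed convex cone.

We call a convex set $B\subseteq\mathbb R^d$ *effectively closed* if there is a computable sequence $a^0,a^1,\dots\in\mathbb Z^{d+1}$ with
$$B=\{y:\langle a^e,(1,y)\rangle\ge0\text{ for all }e\}.\tag{1}$$

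**Definition 2 (Universality).** A list of descriptors is *$d$-universal* if, for every compact, effectively closed convex $B\subseteq\mathbb R^d$, it has readouts $\Lambda_0,\dots,\Lambda_d$ with rational weights such that
$$B=\{y:\Lambda_0+y_1\Lambda_1+\dots+y_d\Lambda_d\text{ is a law}\}.$$

Every set of the latter form is convex and effectively closed, because each graph contributes one rational inequality. A universal cone therefore has every compact rational slice that it possibly could.

## 3 The laws of a single diagram

We begin with the positive result. All proofs are in Appendix A.

**Theorem 1 (One diagram is tame).** *For one RePHINE diagram, or one vertex-color diagram, the laws form a rational polyhedral cone. A finite system of inequalities defining it can be computed from the filter functions.*

The reason is that one filtration builds each component by a tree of merges, and a bounded summary of two components determines how they can merge. The diagrams of trees are thus generated by a context-free grammar.

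## 4 Going beyond a single diagram

Two filtrations cut a graph into components in two overlapping ways. We use one to check the even steps of a computation and the other to check the odd steps.

### 4.1 Counter machines

A *machine* has finitely many states and eight counters $R_0,\dots,R_7$ with values in $\mathbb N$. A transition is a tuple $\delta=(q,q',j,j',Z)$, with $j,j'\in\{0,\dots,7,\bot\}$ and $Z\subseteq\{0,\dots,7\}\setminus\{j\}$. It leads from state $q$ to $q'$, requires the counters in $Z$ to be zero, and moves one unit from counter $j$ to counter $j'$. Here $\bot$ is an unlimited reservoir, which provides increments, decrements and idle steps. We allow at most one transition per ordered pair of states.

A *run* is a finite sequence of steps starting from **any** configuration. A nonempty run is *closed* if it ends where it started. We write $\#\rho$ for the vector counting the uses of each transition in $\rho$.

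A law must hold on graphs that encode only fragments of computations. We therefore need a machine that behaves well from every configuration.

**Lemma 1 (A machine for all convex sets).** *For each $d$ there is a machine $M_d$ with $2d+49$ states and the following property. For every compact $B$ as in (1), there are a constant $C_0$ and transition costs $c_y(\delta)$, affine in $y$ with integer coefficients, such that:*

1. *if $y\in B$, every run costs at least $-C_0$;*
2. *if $y\notin B$, some closed run has negative cost.*

**Definition 3 (Tracking).** A list of descriptors *tracks* a machine if it has rational readouts $E\geq 0$ and $n=(n_\delta)_\delta$ such that:

- **(T1)** for every closed run $\rho$, some connected graph $G$ of maximum degree at most three has $E(G)=0$ and $n(G)=2\,\#\rho$;
- **(T2)** for every $G$ there are runs $\rho_1,\dots,\rho_s$, at most $E(G)$ of them not closed, with $\|n(G)-\sum_k\#\rho_k\|_1\le E(G)$.

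**Lemma 2 (Tracking implies universality).** *A list of descriptors that tracks $M_d$ is $d$-universal.*

The proof adds a large multiple of $E$ to the cost. Such penalty terms are a standard device; see [8].

### 4.2 Two vertex-color filtrations

**Theorem 2 (Two diagrams are universal).** *For every $d\ge1$ there are a set of $O(d)$ colors and two vertex-color filtrations whose diagrams are $d$-universal. The same holds for two RePHINE diagrams.*

The colors and filtrations depend only on $d$. The set $B$ enters through the weights alone.

A counter value is stored as a number of tokens inside a component, and consecutive steps must be linked by a bijection of tokens. This is the main difficulty. A death in a diagram shows that a component met an older one, but many components may meet the same older one. We obtain injectivity by forcing each token to die *through* its successor. The second filtration certifies that no other route was available.

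### 4.3 Connected components with few colors

The characterizations in [1] use 0-dimensional diagrams and allow every order of the colors. In this setting the *component-wise colors* of [1] let us store states in binary.

**Theorem 3 (Vertex-color filtrations).** *With $m=22+2\lceil\log_2(2d+49)\rceil$ colors, the 0-dimensional diagrams of all vertex-color filtrations are $d$-universal. In particular, 34 colors suffice for $d\le7$.*

Logarithmic growth is necessary. For nonempty compact $B$, the functions $\Lambda_1,\dots,\Lambda_d$ must be linearly independent. They lie in the span of the $b(A,S)$ and the color counts, so $d\le3^m+m$.

Edge-color diagrams count components without seeing their colors. We recover this information with six extra colors that certify that an edge set is nearly connected.

**Theorem 4 (Edge-color filtrations).** *With $7m$ colors, where $m$ is as in Theorem 3, the 0-dimensional diagrams of all edge-color filtrations are $d$-universal. In particular, 238 colors suffice for $d\le7$.*

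### 4.4 Consequences

**Corollary 1 (No effective characterization).** *Fix any of the lists in Theorems 2–4, with $d=2$.*

1. *Deciding whether a rational readout is a law is $\Pi^0_1$-complete. Hence no algorithm decides whether two classifiers of the form $\mathbf 1[\Lambda(G)\ge0]$ agree on all graphs.*
2. *No computable function of the weights bounds the size of a smallest counterexample to a false inequality.*
3. *For some rational readouts $\Lambda_0,\Lambda_1$, the least $y$ making $\Lambda_0+y\Lambda_1$ a law is uncomputable.*
4. *The cone of laws is not semialgebraic.*

*These statements persist if graphs are required to be connected and of maximum degree at most three, or ten in the edge-color case.*

## 5 Conclusion, Broader Impact, and Limitations

The characterization of distinguishable pairs in [1] has a counterpart for attainable diagrams when there is one diagram. With two, no effective counterpart exists. Exact verification of general multi-filtration PH classifiers therefore needs restrictions beyond bounded degree and a fixed feature alphabet, such as a bound on graph size.

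Our constructions are worst-case and say nothing about the weights found by training. Theorem 2 uses 1-dimensional diagrams to count edges. We have not determined how many filtrations are needed with 0-dimensional diagrams alone, or with edge colors, and we do not claim that 34 and 238 are optimal.

## A Proofs

Throughout, $\bar\imath=1-i$ for $i\in\{0,1\}$.

### A.1 Proof of Theorem 1: One diagram is tame

A vertex-color diagram is a linear function of a RePHINE diagram. Its cone of laws is therefore a linear preimage of the RePHINE cone, and it suffices to treat RePHINE.

**Reduction to trees.** Color the two sides of $K_{N,N}$ by $x$ and $y$, possibly equal. The diagram has $(N-1)^2$ missing holes of value $f_e(\{x,y\})$ and $2N$ other points. So a law gives nonnegative weight to every missing hole.

Conversely, deleting the edges that produce missing holes leaves a forest with the same remaining points. The values $\gamma$ are unchanged, since the first edge at a vertex never closes a cycle. Readouts add over components. Hence a readout is a law exactly when its missing-hole weights are nonnegative and it is nonnegative on trees.

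**Trees.** Summarize a component by its color set, its representative's pair $(\alpha,\gamma)$, and the value of its last edge. For a single vertex, $\gamma$ and the last value are left blank. There are finitely many summaries.

Two components can be joined by an edge of type $\{x,y\}$ exactly when one contains $x$, the other contains $y$, and $f_e(\{x,y\})$ is at least both last values. A blank $\gamma$ then takes this value. The emitted point and the new summary are determined by the two summaries and the edge type.

Take the summaries as nonterminals and the points as terminals. Use one production for each join and an empty production for each single vertex, and let the start symbol emit the final survivor. Every tree gives a derivation. Every derivation gives a tree with a valid insertion order, and the diagram does not depend on the order of edges with equal values [1, proof of Theorem 4].

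Parikh's theorem [15] states that the letter-count vectors of a context-free language form a finite union of sets $u+\mathbb Np_1+\dots+\mathbb Np_k$, computable from the grammar. A linear function is nonnegative on such a set exactly when it is nonnegative on $u,p_1,\dots,p_k$. This gives the finite system. ∎

### A.2 Proof of Lemma 1: A machine for all convex sets

We use Korec's strongly universal machine $U$ [13]; see also [14, §2.1]. It has eight counters, nine increment instructions, thirteen test-and-decrement instructions, and a halting state. From a program for a computable $\varphi:\mathbb N\to\mathbb N$ one can compute a number $\nu$ with the following property. Started with $R_1=\nu$, $R_2=z$ and all other counters zero, $U$ halts with $R_0=\varphi(z)$.

Insert an idle state on each zero branch to exclude parallel transitions. Now $U$ has 36 states.

**The machine.** Let $R\ge1$ be an integer bounding $\|(1,y)\|_1$ on $B$, and put $L=4R$. The number $\nu$ is chosen below. Add four loading states:

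| Transition | Condition and effect | Cost |
|---|---|---|
| $q_0\to q_1$ | all counters except $R_2$ are zero | $L\nu^2$ |
| $q_1\to q_2$ | $R_3=0$ | $L(1-2\nu)$ |
| $q_2\to q_2$ | move a unit from $R_1$ to $R_3$ | $2L$ |
| $q_2\to q_3$ | $R_1=0$ | $0$ |
| $q_3\to q_3$ | move a unit from $R_3$ to $R_1$ | $0$ |
| $q_3\to q_1$ | $R_3=0$; increment $R_1$ | $0$ |
| $q_1\to$ start of $U$ | none | $0$ |

The halting state of $U$ and six new states clear $R_1,\dots,R_7$ in turn, each by a decrementing loop with an exit on zero.

The machine then enters $o_0$ in a cycle of $T=2d+3$ states $o_0,\dots,o_{T-1}$. Each step of the cycle decrements $R_0$, and the step $o_{T-1}\to o_0$ moves the unit to $R_2$. When $R_0=0$, the machine goes from $o_k$ to $q_0$ at cost $\langle\varepsilon_k,(1,y)\rangle$. Here the *letters* $\varepsilon_0,\dots,\varepsilon_{T-1}$ list $0,\pm\mathbf e_0,\dots,\pm\mathbf e_d$. All other costs are zero.

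There are $4+36+6+T=2d+49$ states, and only the costs depend on $B$. If $U$ returns $Tz'+k$ with $0\le k<T$, the machine emits $\varepsilon_k$ and reaches $q_0$ with $R_2=z'$ and all other counters zero.

**The program.** For $a=a^e$, put $N=1+\|a\|_\infty$. Form an infinite word whose $s$-th block lists the letters
$$\big(\lfloor(s+1)a_i/N\rfloor-\lfloor sa_i/N\rfloor\big)\,\mathbf e_i,\qquad i=0,\dots,d.$$
The word has period $P_e=(d+1)N$, and one period sums to $a$. Consecutive whole blocks telescope. So any consecutive letters sum to within $3$, in the maximum norm, of a nonnegative multiple of $a$. For $y\in B$ they cost at least $-3R$.

Identify $\mathbb N$ computably with the pairs $(e,s)$. Choose $\nu$ so that on input $(e,s)$ the machine emits the letter at position $s$ of the $e$-th word and continues with $(e,(s+1)\bmod P_e)$.

**Costs.** A lap from $q_1$ through $q_2,q_3$ back to $q_1$ raises $R_1$ from some $s$ to $s+1$ and costs $L(2s+1-2\nu)$. A *round* is the part of a run between consecutive visits to $q_0$. A round that enters $U$ with $R_1=x$ therefore pays $L(x-\nu)^2$ for loading. Call it *correct* if $x=\nu$.

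Let $y\in B$. Consecutive correct rounds emit consecutive letters of one word, so together they cost at least $-3R$. Every other round costs at least $L-R=3R$. All the rounds of a run thus cost at least $-3R$ in total.

At most two pieces of the run lie outside its rounds. Each emits at most one letter and has at most one loading phase. Its whole laps have distinct values of $s$ and cost at least $-L\nu^2$ in total. Its partial laps cost at least $-2L\nu$. So statement 1 holds with $C_0=5R+2L(\nu^2+2\nu)$.

If $y\notin B$, choose $e$ with $\langle a^e,(1,y)\rangle<0$. Then $P_e$ correct rounds from $(e,0)$ form a closed run with exactly this cost. ∎

### A.3 Proof of Lemma 2: Tracking implies universality

Let $C_1$ be an integer bounding all $|c_y(\delta)|$ for $y\in B$, and put
$$\Lambda_y=\sum_\delta c_y(\delta)\,n_\delta+(C_0+C_1)E.$$
This is affine in $y$. If $y\in B$, closed runs have nonnegative cost, since they can be repeated indefinitely. By (T2), the sum is then at least $-(C_0+C_1)E(G)$, so $\Lambda_y$ is a law. If $y\notin B$, Lemma 1 and (T1) give a graph with $\Lambda_y(G)<0$.

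All the weights can be computed from $R$ and a program for (1). ∎

### A.4 Proof of Theorem 2: Two diagrams are universal

We show that two vertex-color filtrations track any machine, using $O(1)$ colors per transition. Since $M_d$ has $O(d)$ transitions, Lemma 2 then gives the first claim. The RePHINE claim follows by Section 2. In the rest of this proof, constants in $O(\cdot)$ depend only on the machine.

**Colors.** A *type* is a tuple $x=(i,\delta,a,b)$, with a *side* $i\in\{0,1\}$ and a transition $\delta=(q,q',j,j',Z)$. The pair $(a,b)$ is one of
$$(\star,j'),\qquad(j,\star),\qquad(k,k)\ \text{ for }k\in\{0,\dots,7,\bot\}\setminus Z.$$
It describes a unit that lies in slot $a$ before the step and in slot $b$ after it. The extra slot $\star$ is meant to hold exactly one unit. Types with $a=\star$ are *leaders*. A type $(i',\delta',a',b')$ *follows* $x$ if $i'=\bar\imath$, $a'=b$, and $\delta'$ starts in $q'$.

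The *node colors* are $p_x,m_x,t_x$, for all types $x$. The *link colors* are $u_x,v_x,w_x$, for all types $x$, and $r_{i,\delta}$, for all $i$ and $\delta$.

**Filtrations.** Fix orders on the types and on the transitions. Filtration $i$ lists the colors in five parts.

1. For each $\delta$ in increasing order: all $t_y$ with $y=(\bar\imath,\delta,\cdot,\cdot)$, the leader first, and then $r_{\bar\imath,\delta}$.
2. For each $x$ of side $i$ in decreasing order: $p_x,m_x,u_x$.
3. For each $y$ of side $\bar\imath$ in increasing order: $p_y,w_y,m_y,v_y,u_y$.
4. For each $\delta$ in decreasing order: the consecutive pairs $t_x,v_x$ with $x=(i,\delta,\cdot,\cdot)$, and then $r_{i,\delta}$.
5. All $w_x$ of side $i$.

Write $c\prec c'$ if $c$ precedes $c'$ in both filtrations. The reversals between Parts 2 and 3, and between Parts 1 and 4, give:

- **(F1)** The node colors $\prec u_x$ are exactly $p_x$ and $m_x$.
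- **(F2)** The node colors $\prec r_{i,\delta}$ are exactly the $t_x$ with $x=(i,\delta,\cdot,\cdot)$.

Also $m_x,t_x\prec v_x$, and $p_x,p_y\prec w_y$ whenever $x$ and $y$ have opposite sides.

A *network* is a multigraph, loops allowed, with node colors on its vertices and link colors on its edges, such that the colors of an edge's ends are $\prec$ its own color. Both orders filter a network. We break ties within each color arbitrarily, so that each vertex has a death time.

**Forbidden points.** In filtration $i$, with $x$ of side $i$ and $y$ of side $\bar\imath$, we allow these deaths:

| Born at | May die at |
|---|---|
| $t_y$, leader | a color in Part 5, or never |
| $t_y$, not a leader, $y=(\bar\imath,\delta,\cdot,\cdot)$ | $r_{\bar\imath,\delta}$ |
| $p_x$ | $u_y$, for any $y$ following $x$ |
| $m_x$ | $u_x$ |
| $p_y$ | $w_y$ |
| $m_y$ | $v_y$ |
| $t_x$ | $v_x$ |

Every other 0-dimensional point born at a node color is *forbidden*. So is every cycle born at a $u$- or $v$-color.

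Let $D$ count the forbidden points in the two diagrams. Let $n_\delta$ count the vertices of color $t_x$, where $x$ is a leader with transition $\delta$. Both quantities make sense for networks, and both are readouts on vertex-colored graphs.

An *edit* adds or deletes an edge or an isolated vertex. It changes each persistent Betti number, vertex count and edge count by at most one. The multiplicities in a diagram are fixed linear functions of these numbers, so an edit changes each of them by $O(1)$.

**Step 1: From graphs to networks.** Let $G$ be a graph whose vertices carry node and link colors. Let $e_i(c)$ count its edges whose later end in filtration $i$ has color $c$. This is a readout: it is the number of deaths at $c$ plus the number of cycles born at $c$. With $\operatorname{pos}(c)$ the position of $c$ in filtration 0, put
$$K_1=\sum_c\operatorname{pos}(c)\big(e_0(c)-e_1(c)\big),\qquad K_2=\sum_{c\text{ a node color}}e_0(c).$$
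An edge contributes zero to $K_1$ if its later color is the same in both filtrations, and at least one otherwise. Let $K_3$ count the nontrivial 0-dimensional points of filtration 0 born at link colors. Put $K=K_1+K_2+K_3\ge0$.

Delete the edges that contribute to $K_1$ or $K_2$. Each remaining edge has a well-defined later color, which is a link color.

Consider a monochromatic component of link color $c$. If it has no neighbor of a color $\prec c$, it produces a point counted by $K_3$. There are therefore $O(K(G))$ such components. Attach each to a new vertex with a node color $\prec c$.

In every monochromatic component of a link color, now choose a spanning tree and one edge to an earlier color. The chosen edges form a forest. Each tree has exactly one vertex of a node color, its root, and the paths to the root are nonincreasing in both filtrations. So every sublevel set meets each tree in a subtree containing the root, or not at all.

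Contract the trees, and label each remaining edge by its later color. The result is a network $H$. The contraction changes the diagrams only by removing trivial holes at link colors. Hence
$$D(H)\le D(G)+O(K(G)),\qquad\|n(H)-n(G)\|_1=O(K(G)).\tag{2}$$
We take $E$ to be a sufficiently large integer multiple of $K+D$.

**Step 2: Encoding a closed run.** Traverse the run twice, and let its steps alternate between sides 0 and 1. Treat $\bot$ as an ordinary counter with a large initial value.

A *token* of type $x$ is a path
$$p_x\overset{u_x}{\text{——}}m_x\overset{v_x}{\text{——}}t_x.$$
For each step, create one token for $(\star,j')$, one for $(j,\star)$, and one for each unit that stays in place. Join their $t$-vertices by a path of color $r_{i,\delta}$. Match the tokens of each step to those of the next, so that each output slot equals the matched input slot. Join the matched $p$-vertices by an edge of color $w_y$, where $y$ is the type at the next step.

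Consider filtration $i$. Part 1 joins the $t$-vertices of each step of side $\bar\imath$ to their leader. Part 2 kills each $m_x$. In Part 3, $w_y$ kills $p_y$ and $v_y$ kills $m_y$. Then $u_y$ attaches the component $\{p_x,m_x,p_y\}$ to a leader, which kills $p_x$ and creates no cycle.

In Part 4, $v_x$ kills $t_x$. The $r$-edges only close cycles, because all tokens of a step are attached to the same leader. Thus $D=0$.

Subdivide each edge by a vertex of its own color. The resulting graph is connected, has maximum degree at most three, and has $K=D=0$. This proves (T1).

For (T2), it suffices by (2) to treat an arbitrary network $H$. We write $D$ for its initial number of forbidden points. We will make $O(D)$ edits, so this number stays $O(D)$.

**Step 3: Repairing the $v$-edges.** We use the following count twice.

*Claim. Let $W_1,W_2$ be disjoint vertex sets in a multigraph with at most $\min(|W_1|,|W_2|)+O(D)$ edges. Suppose $O(D)$ components lie inside $W_1$ or inside $W_2$. Then all but $O(D)$ edges, and all but $O(D)$ vertices of $W=W_1\cup W_2$, belong to components consisting of a single $W_1$–$W_2$ edge.*

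Ignore isolated vertices outside $W$. For a component $Q$ with $e(Q)$ edges, put
$$s(Q)=2e(Q)-|Q\cap W|+2\cdot\mathbf 1[Q\subseteq W_1\text{ or }Q\subseteq W_2].$$
By hypothesis, $\sum_Qs(Q)\le O(D)$. A single $W_1$–$W_2$ edge has $s=0$. Every other component has $s(Q)\ge\max(1,e(Q)-1)$, using $|Q|\le e(Q)+1$. It therefore has at most $2s(Q)$ edges and $3s(Q)$ vertices. This proves the claim.

Apply it to the edges of color $v_x$, with $W_1,W_2$ the vertices of colors $t_x,m_x$. Every edge causes a death or a cycle. In one filtration only $t_x$ may die at $v_x$, and in the other only $m_x$ may. Cycles at $v_x$ are forbidden, so the edge bound holds.

Each of $t_x,m_x$ immediately precedes $v_x$ in the filtration where it must die at $v_x$. A component inside $W_1$ or $W_2$ thus leaves a vertex alive after its allowed death time. There are $O(D)$ such components.

Delete the exceptional edges, and give each unmatched vertex a new partner. Now the $v_x$-edges form a perfect matching between colors $m_x$ and $t_x$, for every $x$.

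**Step 4: The successor map.** Let $x$ have side $i$. Suppose a vertex $z$ of color $p_x$ has an allowed death in filtration $i$, at $u_y$.

Just before $u_y$, the vertex $z$ is the oldest in its component. The component therefore contains no vertex of color $t_y$. By Step 3, it contains none of color $m_y$ either. Some $u_y$-edge leaves the component, and by (F1) its end inside has color $p_y$. Choose such an end and call it $\omega(z)$.

Distinct vertices that die at $u_y$ lie in distinct components just before $u_y$, so $\omega$ is injective. Taking both filtrations together, $\omega$ is a partial injection on the set of all $p$-vertices. It is undefined on $O(D)$ of them, and so it also misses only $O(D)$ of them.

**Step 5: Repairing the $u$-edges.** Apply the claim to the edges of color $u_y$, with $W_1,W_2$ the vertices of colors $p_y,m_y$. In one filtration only $m_y$ may die at $u_y$. In the other, $\omega$ maps the allowed deaths at $u_y$ injectively into $W_1$. So the edge bound holds.

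Consider the filtration in which $p_y,m_y,u_y$ are consecutive. There, a component inside $W_2$ yields a forbidden point, and so does a component inside $W_1$ with at least two vertices. A one-vertex component inside $W_1$ is missed by $\omega$. So the second hypothesis holds too.

Delete the exceptional edges, and complete each leftover $p$-vertex or $m$–$t$ edge to a token using new vertices. Now the $u$- and $v$-edges partition the vertices into tokens. Step 4 applies again, and we regard the new $\omega$ as a partial injection on tokens.

**Step 6: Reading off runs.** A *cell* is a component of the $u$-, $v$- and $r$-edges. By (F2), its tokens have a common side and transition. An *$i$-junction* is a component at the end of Part 4 of filtration $i$. Its cells of side $i$ are its *senders*, and its other cells are its *receivers*. Each cell is a sender in exactly one junction and a receiver in exactly one. The map $\omega$ sends sender tokens to receiver tokens of the same junction.

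The *defects* of a junction are:

- its sender tokens on which $\omega$ is undefined;
- its receiver tokens missed by $\omega$;
- its receivers without a leader;
- all but one of the leaders in its receivers.

Step 4 bounds the first two kinds, and the last two produce forbidden points. So there are $O(D)$ defects in total.

A junction with $k\ge1$ defects has at most $k+1$ receivers, containing at most $k+1$ leaders. A junction without defects has exactly one receiver and at least one sender. Call it *good* if it has exactly one sender. The total numbers of senders and receivers are equal, so only $O(D)$ junctions without defects fail to be good. Hence all but $O(D)$ cells are receivers of good junctions.

Draw an arc from the sender to the receiver of each good junction. The cells split into directed cycles and $O(D)$ directed paths.

Consider a cell with both an incoming and an outgoing arc. It has exactly one token with $a=\star$. It also has exactly one with $b=\star$, since $\omega$ maps its tokens bijectively to those of the next cell, which has one leader. Count its tokens by $a$ to obtain counter values before the step, and by $b$ to obtain values after it. By the definition of types, these values form a legal step of the cell's transition.

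Along an arc, $\omega$ shows that the ending state and counters of one cell are the starting state and counters of the next. The cycles are therefore closed runs, and the interiors of the paths are $O(D)$ further runs.

The end cells of the paths contain $O(D)$ leaders, and the edits changed $n$ by $O(D)$. This proves (T2). ∎

### A.5 Proof of Theorem 3: Vertex-color filtrations

We track $M_d$ using only linear combinations of the numbers $b(A,S)$. Contracting a monochromatic edge does not change these numbers. So for (T2) we may assume that there are no monochromatic edges. For (T1) we may reduce all degrees to at most three by expanding vertices into monochromatic paths.

Two kinds of counts are available. First, $b(S,S)-b(S\setminus T,S)$ counts the components of $G[S]$ whose colors lie in $T$. By inclusion–exclusion, we can count the components with any prescribed color set. Second, $b(\{x\},\{x\})-b(\{x\},S)$ is the *excess* of $x$ in $G[S]$: the number of vertices of color $x$ beyond the first in each component.

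**Colors.** Let $\ell=\lceil\log_2(2d+49)\rceil$, and encode the states by distinct subsets of $\{1,\dots,\ell\}$. Each side $i$ has a hub color $h_i$, bit colors $s_{i,1},\dots,s_{i,\ell}$, unit colors $t_{i,0},\dots,t_{i,7}$, a wire color $w_i$, and a control color $c_i$. This makes $2\ell+22$ colors. Let $Y_i$ consist of the hub, bit and unit colors of side $i$, and put
$$S_i=Y_0\cup Y_1\cup\{w_i,c_i\},\qquad S_i'=S_i\setminus\{h_0,h_1\}.$$

Fix $i$. A color set *spells* $\delta=(q,q',j,j',Z)$ if its bits of side $i$ encode $q$ and its bits of side $\bar\imath$ encode $q'$. It spells at most one transition. The *wire sets* are the sets $\{t_{0,k},t_{1,k},w_i\}$. The *control set* of $\delta$ consists of $c_i$, the bits spelling $\delta$, and $t_{i,j},t_{\bar\imath,j'}$, omitting any color indexed by $\bot$.

**Rules.** For each $i$ we impose three rules.

- **(R1)** Each component of $G[Y_i]$ contains a hub.
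- **(R2)** Each component of $G[S_i']$ has a wire set or a control set as its color set, and repeats no color.
- **(R3)** Each component of $G[S_i]$, called an *$i$-junction*, has exactly one vertex of each color $h_0,h_1,c_i$. If it spells $\delta$, it has no color $t_{i,k}$ with $k\in Z$.

Let $D$ be the sum, over the six rules, of the number of components with a prohibited color set and the excesses of the colors that may not repeat. Let $n_\delta$ count the junctions that spell $\delta$, and put $E=3D$.

**(T1).** Traverse the closed run twice, alternating sides. Represent each configuration by a star, with a hub at the center and the state's bits and the counters' units as leaves.

For a step leaving side $i$, add a vertex of color $c_i$. Join it to both hubs, to the bits of both stars, and to the unit removed and the unit created, if any. Join the two copies of each other unit through a new vertex of color $w_i$. All rules hold, and $n=2\,\#\rho$.

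**(T2).** Call an $i$-junction *good* if it obeys (R3) and the components of $G[Y_0]$, $G[Y_1]$ and $G[S_i']$ inside it obey (R1) and (R2). At most $2D$ junctions are bad.

A good $i$-junction contains exactly one component of each of $G[Y_0]$ and $G[Y_1]$. Read these as configurations. The junction has one control component, which contains all its bits, so it spells a transition $\delta$. Wires match the remaining units counter by counter, and (R3) supplies the zero tests. The junction is thus a legal step of $\delta$ from side $i$ to side $\bar\imath$.

Consider the components of $G[Y_0]$ and $G[Y_1]$ that contain a hub. Each lies in one 0-junction and one 1-junction, so the good junctions link them into directed paths and cycles. A path can end on side $i$ only in a bad $i$-junction. The number of paths is therefore at most the number of bad junctions plus the hub excesses, which is at most $3D$. Bad junctions contribute at most $2D$ to $\|n\|_1$. So (T2) holds, and Lemma 2 applies. ∎

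### A.6 Proof of Theorem 4: Edge-color filtrations

Let $X=\{1,\dots,m\}$, and let $\Lambda_y=\sum_{A\subseteq S}\lambda_y(A,S)\,b(A,S)$ be the readouts from A.5.

For each $x\in X$, introduce an edge color $\mathsf e_x$ and six colors $\mathsf f_{x,k,\epsilon}$, with $k\in\mathbb Z_3$ and $\epsilon\in\{0,1\}$. Let $P_x$ be the set of these seven colors. For a set $S$ of edge colors, put $r(S)=\beta(\emptyset)-\beta(S)$, the size of a spanning forest. This is a readout.

**Certifying connectivity.** In an edge-colored graph $G$, let $U_x$ be the set of vertices touched by $P_x$. The $P_x$-edges form $\kappa_x=|U_x|-r(P_x)$ components on $U_x$. We claim that
$$\kappa_x\le K_x:=\tfrac12\sum_{\mathsf f}r(\{\mathsf f\})-r(P_x)+2\sum_T\big(r(P_x)-r(T)\big),\tag{3}$$
where $\mathsf f$ runs over the six colors $\mathsf f_{x,k,\epsilon}$ and $T$ over their twenty triples.

A color $\mathsf f$ touches at most $2r(\{\mathsf f\})$ vertices. So at most $\frac12\sum_{\mathsf f}r(\{\mathsf f\})$ vertices are touched by four or more of the six colors. Every other vertex of $U_x$ is missed by some triple $T$.

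Adding $r(P_x)-r(T)$ suitable edges to the $T$-edges produces the components of $P_x$. The added edges must touch every vertex of $U_x$ missed by $T$, so there are at most $2(r(P_x)-r(T))$ such vertices. This proves (3). Put $K=\sum_xK_x$.

**Decoding.** Define a vertex-colored graph $H(G)$ as follows. It has one vertex of color $x$ for each component of the $\mathsf e_x$-edges on $U_x$, singletons included. Two vertices are adjacent when the components intersect.

Write $\mathsf e_S=\{\mathsf e_x:x\in S\}$, and let $U_A$ and $P_A$ denote unions over $x\in A$. The components of $H(G)[S]$ correspond to the components of the $\mathsf e_S$-edges that meet $U_S$. Hence $b_{H(G)}(A,S)$ counts those that meet $U_A$.

Adding the $P_A$-edges merges these into at most $\sum_{x\in A}\kappa_x$ components and leaves all others unchanged. So the readout
$$\hat b(A,S)=\beta(\mathsf e_S)-\beta(\mathsf e_S\cup P_A)$$
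satisfies
$$|\hat b_G(A,S)-b_{H(G)}(A,S)|\le K(G).\tag{4}$$
Let $C$ be an integer bounding $\sum|\lambda_y(A,S)|$ for $\|y\|_1\le R$, and put
$$\hat\Lambda_y=\sum_{A\subseteq S}\lambda_y(A,S)\,\hat b(A,S)+CK.$$
For $y\in B$, (4) gives $\hat\Lambda_y(G)\ge\Lambda_y(H(G))\ge0$.

**Encoding.** For $y\notin B$, take a connected $H$ of maximum degree at most three with $\Lambda_y(H)<0$. Subdivide its edges, and give color $\mathsf e_x$ to each half-edge at a vertex of color $x$. Let $W_x$ consist of the vertices of color $x$ and the midpoints next to them.

For a prime $N>6m$, take copies of this graph indexed by $\mathbb Z_3\times\mathbb Z_N$. We connect them by a voltage construction [16]. For each $x$, $k$, $\epsilon$, each $v\in W_x$ and each $s\in\mathbb Z_N$, add the edge
$$(v,k,s)\ \text{——}\ (v,k+1,s+2x-\epsilon)\qquad\text{of color }\mathsf f_{x,k,\epsilon}.$$
The shifts $2x-\epsilon$ are distinct modulo $N$. So the resulting graph $G_N$ is simple, and its degrees are at most ten.

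Any three of the six colors for $x$ connect all $3N$ copies of $v\in W_x$. If they have different values of $k$, a trip around the three layers shifts $s$ by a number between $3$ and $6m$, which generates $\mathbb Z_N$. Otherwise two of them share $k$. Their shifts differ by one, so they connect two whole layers, and the third color attaches the remaining layer.

It follows that $G_N$ is connected and that
$$r(\{\mathsf f\})=N|W_x|,\qquad(3N-1)|W_x|=r(T)\le r(P_x)\le3N|W_x|.$$
Thus $K_x\le41|W_x|$, independently of $N$.

The graph $H(G_N)$ consists of $3N$ copies of $H$ with its monochromatic components contracted. By (4), $\hat\Lambda_y(G_N)=3N\Lambda_y(H)+O(1)$, which is negative for large $N$. ∎

### A.7 Proof of Corollary 1: No effective characterization

1. Counterexamples can be enumerated, so the problem is in $\Pi^0_1$. Given a Turing machine, enumerate the inequalities of the unit square, and add $-1\ge0$ if the machine halts. All our constructions are effective, so we can compute the corresponding $\Lambda_0$. It is a law exactly when the Turing machine never halts. For the statement about classifiers, compare $\Lambda_0$ with the zero readout.
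2. A computable bound would decide the problem in statement 1 by exhaustive search.
3. Take $B=[\theta,1]\times\{0\}$, where $\theta=\sum_e4^{-e-1}$ is summed over the halting programs $e$. The number $\theta$ is uncomputable, but it is the limit of a computable nondecreasing sequence of rationals. So $B$ is effectively closed.
4. Take for $B$ the convex hull of the origin and the points $(1/k,1/k^2)$, $k\ge1$. Its sides can be enumerated, so it is effectively closed. Its extreme points form a countably infinite set, which is impossible for a semialgebraic set.

The laws above hold on all graphs. By (T1) and A.6, the counterexamples are connected and have the stated degrees. Restricting to such graphs therefore leaves every slice unchanged. ∎
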